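\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Characterizing Real-Valued Complex Polynomials\\ by the Powers of One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial in complex variables and their conjugates is real-valued exactly when
conjugate monomials carry conjugate coefficients. We give a short, self-contained proof
of this theorem by evaluating the polynomial at the powers of one explicit point. All
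degrees and dimensions are handled at once, with no derivatives, no orthogonality
relations and no identity theorem for polynomials. The proof also weakens the
hypothesis: for a set of $m$ monomials closed under conjugation, it suffices that $m$
specified values be real, and this number is optimal. As an application, we obtain an
explicit rank-one basis for the conjugate partial-symmetric tensors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An objective function in complex variables must take real values before it can be
optimized. For a quadratic form $\ov{\bx}^{\mathrm T}A\bx$, this means that $A$ is
Hermitian. The main theorem of Jiang, Li and Zhang~\cite[Theorem~3.1]{JLZ} gives the
corresponding condition for an arbitrary polynomial in $\ov\bx$ and $\bx$, and it
underlies their two classes of Hermitian-like tensors. The condition is also familiar
in several complex variables, where it is called Hermitian symmetry; see
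D'Angelo~\cite[Proposition~1.1]{D11}. Its sufficiency is immediate. Its necessity comes
down to one question: \emph{How can the monomials be told apart by their values, when
$\ov\bx$ cannot be varied independently of $\bx$?}

We know of three answers. Jiang et al.~\cite{JLZ} treat one variable by polar
coordinates and trigonometric orthogonality, descend on the degree, and then induct on
the dimension. A second answer recovers the coefficients as iterated Wirtinger
derivatives; cf.\ Lebl~\cite[Section~3.1]{L25}. A third passes to real and imaginary
parts, as in~\cite[Section~1]{D11}. It uses the invertibility of this substitution on
formal polynomials, together with the theorem that a polynomial vanishing on $\R^{2n}$
has zero coefficients. The last two are the simplest earlier proofs known to us. Each
takes only a few lines once its tools are granted, and those tools do the work of
separating the monomials.

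In this paper the monomials are separated by a single evaluation. At the point
$$
\bw=\left(e^{(1+\ii)/N},\,e^{(1+\ii)/N^2},\,\dots,\,e^{(1+\ii)/N^n}\right),
$$
with $N$ a large integer, the modulus and the argument of the value of a monomial reveal
all its exponents as base-$N$ digits. The theorem then follows in a few lines, with no
auxiliary result left to prove. This is the sense in which the proof is simpler.

The ingredients have a history. Packing exponents into digits is Kronecker's
substitution. Testing a polynomial at the powers of a point that separates its monomials,
which leads to a Vandermonde system, comes from the work of Grigoriev and
Karpinski~\cite{GK87} and Ben-Or and Tiwari~\cite{BT88} on sparse polynomials. The work
closest to ours in method is that of Dress and Grabmeier~\cite{DG89}, who extended this
technique to characters of abelian monoids, the setting of the Dedekind--Artin
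independence lemma. The usual test points of sparse interpolation, built from prime
numbers or from roots of unity, fail here: a real point confuses $\ov{x_1}$ with $x_1$,
and a unimodular point confuses $\ov{x_1}x_1$ with $1$. Our contribution is the choice of
$\bw$ and its use for the characterization, which we have not seen elsewhere.

Section~\ref{sec:preparation} fixes the notation, and Section~\ref{sec:condition}
contains the entire proof. Section~\ref{sec:application} draws two further consequences
from it, and Section~\ref{sec:conclusion} compares it with the earlier proofs.

\section{Preparation}\label{sec:preparation}

Vectors are set in boldface and tensors in calligraphic type, and $\ii$ is the imaginary
unit. For $\bx\in\C^n$ and a vector $\alpha$ of $n$ nonnegative integers, we write
$\bx^\alpha=\prod_j x_j^{\alpha_j}$, $|\alpha|=\sum_j\alpha_j$ and
$\alpha!=\prod_j\alpha_j!$.

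\subsection{Conjugate polynomials}

Following~\cite{JLZ}, a \emph{conjugate polynomial} is an expression
\begin{equation}\label{eq:poly}
f(\bx)=\sum_{(\alpha,\beta)\in S}a_{\alpha\beta}\,\ov\bx^\alpha\bx^\beta,
\qquad a_{\alpha\beta}\in\C,
\end{equation}
where $S$ is a set of $m\ge1$ pairs of exponent vectors. The conjugate of the monomial
$\ov\bx^\alpha\bx^\beta$ is $\ov\bx^\beta\bx^\alpha$. By allowing zero coefficients, we
always arrange that $(\beta,\alpha)\in S$ whenever $(\alpha,\beta)\in S$. No homogeneity
is assumed.

\subsection{Conjugate forms and their tensor representations}\label{sec:tensors}

The following notions from~\cite{JLZ} are needed only for the consequences of the main
theorem.

A tensor $\F\in\C^{n^{2d}}$ is \emph{partial-symmetric} if it is symmetric in its first
$d$ indices and in its last $d$ indices. Its entries may then be labeled
$\F_{\alpha\beta}$ with $|\alpha|=|\beta|=d$, where $\alpha_j$ and $\beta_j$ count the
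occurrences of $j$ in the two groups of indices. It is \emph{conjugate partial-symmetric}
if moreover $\F_{\alpha\beta}=\ov{\F_{\beta\alpha}}$ for all $\alpha,\beta$. Its form is
\begin{equation}\label{eq:sform}
\F(\underbrace{\ov\bx,\dots,\ov\bx}_d,\underbrace{\bx,\dots,\bx}_d)
=\sum_{|\alpha|=|\beta|=d}\frac{(d!)^2}{\alpha!\,\beta!}\,
\F_{\alpha\beta}\,\ov\bx^\alpha\bx^\beta.
\end{equation}
Likewise, the entries of a symmetric tensor $\G\in\C^{(2n)^d}$ may be labeled
$\G_{\alpha\beta}$ with $|\alpha|+|\beta|=d$, where $\alpha_j$ counts the index $j$ and
$\beta_j$ counts the index $n+j$. It is \emph{conjugate super-symmetric} if
$\G_{\alpha\beta}=\ov{\G_{\beta\alpha}}$ for all $\alpha,\beta$. Its form is
\begin{equation}\label{eq:gform}
\G\bigg(\underbrace{\binom{\ov\bx}{\bx},\dots,\binom{\ov\bx}{\bx}}_d\bigg)
=\sum_{|\alpha|+|\beta|=d}\frac{d!}{\alpha!\,\beta!}\,
\G_{\alpha\beta}\,\ov\bx^\alpha\bx^\beta.
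\end{equation}

\section{Real-valued conjugate polynomials}\label{sec:condition}

Here is the characterization in full generality.

\begin{theorem}[{\cite[Theorem~3.1]{JLZ}}]\label{thm:main}
The conjugate polynomial~\eqref{eq:poly} is real at every $\bx\in\C^n$ if and only if
$a_{\alpha\beta}=\ov{a_{\beta\alpha}}$ for all $(\alpha,\beta)\in S$.
\end{theorem}

The factorial weights in~\eqref{eq:sform} and~\eqref{eq:gform} are positive and
symmetric in $\alpha$ and $\beta$, so the tensor versions follow at once.

\begin{corollary}[\cite{JLZ}]\label{thm:tensor}
The form~\eqref{eq:sform} is real-valued if and only if $\F$ is conjugate
partial-symmetric. The form~\eqref{eq:gform} is real-valued if and only if $\G$ is
conjugate super-symmetric.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $c_{\alpha\beta}=a_{\alpha\beta}-\ov{a_{\beta\alpha}}$ we have
$f(\bx)-\ov{f(\bx)}=\sum_S c_{\alpha\beta}\,\ov\bx^\alpha\bx^\beta$, which gives the
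`if' part.

For the `only if' part, take an integer $N\ge2$ larger than every exponent in $S$, and
let $[\alpha]=\sum_j\alpha_jN^{-j}\in[0,1)$ be the number written
$0.\alpha_1\dots\alpha_n$ in base $N$. At the point $\bw$ with $w_j=e^{(1+\ii)/N^j}$,
the monomials take the values
\begin{equation}\label{eq:lambda}
\lambda_{\alpha\beta}:=\ov\bw^\alpha\bw^\beta
=e^{[\alpha]+[\beta]}\,e^{\ii([\beta]-[\alpha])}.
\end{equation}
These $m$ numbers are distinct: the modulus gives $[\alpha]+[\beta]$ and the principal
argument gives $[\beta]-[\alpha]\in(-1,1)$, so together they determine the digits
$\alpha$ and $\beta$.

Since $f$ is real at $\bw^{(k)}:=(w_1^k,\dots,w_n^k)$, we have
\begin{equation}\label{eq:system}
\sum_{(\alpha,\beta)\in S}c_{\alpha\beta}\,\lambda_{\alpha\beta}^k=0,
\qquad k=0,1,\dots,m-1.
\end{equation}
Hence $\sum_S c_{\alpha\beta}\,p(\lambda_{\alpha\beta})=0$ for every polynomial $p$ of
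degree less than $m$. Given $(\gamma,\delta)\in S$, choose
$p(t)=\prod_{(\alpha,\beta)\ne(\gamma,\delta)}(t-\lambda_{\alpha\beta})$. The sum reduces
to $c_{\gamma\delta}\,p(\lambda_{\gamma\delta})$, and $p(\lambda_{\gamma\delta})\ne0$.
Thus $c_{\gamma\delta}=0$.
\end{proof}

\begin{example}
Let $n=2$ and $N=10$. The monomial $\ov{x_1}\,\ov{x_2}^2x_1^3$ takes the value
$e^{0.42+0.18\ii}$ at $\bw$. From $(0.42-0.18)/2=0.12$ and $(0.42+0.18)/2=0.30$ one
reads back $\alpha=(1,2)$ and $\beta=(3,0)$.
\end{example}

\section{Applications}\label{sec:application}

\subsection{A smallest test for real-valuedness}

The proof looks at only $m$ values of $f$, and no smaller set of values would do.

\begin{proposition}\label{thm:test}
Fix $S$, and let $m$ and $\bw$ be as above.\\
(i) A polynomial~\eqref{eq:poly} that is real at $\bw^{(0)},\dots,\bw^{(m-1)}$ is
real-valued.\\
(ii) For any $m-1$ points of $\C^n$, some polynomial~\eqref{eq:poly} is real at all of
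them without being real-valued.
\end{proposition}
\begin{proof}
(i) The hypothesis gives~\eqref{eq:system}, from which we deduced that every
$c_{\alpha\beta}$ vanishes.

(ii) Vanishing at the given points imposes $m-1$ homogeneous linear equations on $m$
coefficients. Let $f$ correspond to a nonzero solution, so that both $f$ and $\ii f$
vanish at these points. If both were real-valued, Theorem~\ref{thm:main} would give
$a_{\alpha\beta}=\ov{a_{\beta\alpha}}=-a_{\alpha\beta}$ for all $(\alpha,\beta)\in S$,
a contradiction.
\end{proof}

The point $\bw$ depends only on $n$ and $N$. Thus a polynomial with at most $s$ nonzero
terms and all exponents below $N$ can be tested at $\bw^{(0)},\dots,\bw^{(2s-1)}$,
without knowing which monomials occur. These statements concern exact values. The numbers
$\lambda_{\alpha\beta}$ may lie close together, and we make no claim of numerical
stability.

\subsection{Rank-one decomposition of conjugate partial-symmetric tensors}

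Fu, Jiang and Li~\cite[Theorem~3.2]{FJL18} showed, by means of a complex analogue of
Hilbert's identity, that every conjugate partial-symmetric tensor is a real linear
combination of tensors $\ov\bx^{\otimes d}\otimes\bx^{\otimes d}$. This spanning property
is also known in quantum information theory; cf.\ Harrow~\cite{H13}. The points
$\bw^{(k)}$ give a brief proof, together with an explicit basis. Take
$S=\{(\alpha,\beta):|\alpha|=|\beta|=d\}$ and $N=d+1$, so that $m=\binom{n+d-1}{d}^2$.

\begin{proposition}\label{thm:basis}
Every partial-symmetric tensor $\F\in\C^{n^{2d}}$ has a unique expansion
\begin{equation}\label{eq:basis}
\F=\sum_{k=0}^{m-1}t_k\,\big(\ov{\bw^{(k)}}\big)^{\otimes d}\otimes
\big(\bw^{(k)}\big)^{\otimes d},\qquad t_k\in\C.
\end{equation}
It is conjugate partial-symmetric if and only if every $t_k$ is real.
\end{proposition}
\begin{proof}
Entry by entry, \eqref{eq:basis} reads
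$\F_{\alpha\beta}=\sum_kt_k\lambda_{\alpha\beta}^k$. The last step in the proof of
Theorem~\ref{thm:main} shows that the linear system~\eqref{eq:system} has only the zero
solution. So the $m\times m$ matrix $(\lambda_{\alpha\beta}^k)$ is invertible, which
gives existence and uniqueness. By~\eqref{eq:lambda} we have
$\ov{\lambda_{\beta\alpha}}=\lambda_{\alpha\beta}$, and therefore
$\ov{\F_{\beta\alpha}}=\sum_k\ov{t_k}\,\lambda_{\alpha\beta}^k$. By uniqueness, this
equals $\F_{\alpha\beta}$ for all $(\alpha,\beta)\in S$ exactly when $\ov{t_k}=t_k$ for
all $k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The characterization of real-valued conjugate polynomials follows from one point at which
the monomials take different values. Table~\ref{table} lists what each proof of the
`only if' part relies on. If Wirtinger calculus or the multivariate identity theorem is
taken for granted, the classical proofs are as short on the page as ours. The gain is
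that ours is complete at that length, and that it uses the least possible number of
values of the polynomial.

\begin{table}[ht]
\centering
\begin{tabular}{|l p{98mm}|}
\hline
Proof & Ingredients\\ \hline
Jiang et al.~\cite{JLZ} & Polar coordinates; univariate identity theorem; trigonometric
orthogonality with a parity split; descent on the degree; induction on the dimension\\
Wirtinger derivatives & The operators $\partial/\partial x_j$ and
$\partial/\partial\ov{x_j}$; their product rule; mixed derivatives of all orders of a
monomial\\
Real coordinates & Invertibility of a linear substitution on formal polynomials; identity
theorem in $2n$ real variables\\
Section~\ref{sec:condition} & Base-$N$ digits read from a modulus and an argument; one
product of linear factors\\ \hline
\end{tabular}
\caption{Ingredients of four proofs of Theorem~\ref{thm:main}}
\label{table}
\end{table}

For computation, it would be useful to have explicit sets of $m$ points for which the
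linear systems of Section~\ref{sec:application} are well conditioned.

\end{document}
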